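# Aging Bandits with Few Dummy Packets: Exact Regret Lower Bound and a Matching Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Aging Bandit problem, $M$ sources with Bernoulli packet arrivals send updates over $N$ channels of unknown reliability. Atay, Kadota and Modiano obtained bounded Age-of-Information (AoI) regret by sending a dummy packet whenever the system is empty, which takes $\Theta(T)$ dummy packets in $T$ slots. We determine how far this probing can be reduced, and at what cost. We assume that the arrival rate and the reliabilities lie in $(0,1)$ and that the best channel $n^*$ is unique. Suppose that channel $n$ may carry $\beta_n\ln t$ dummy packets by time $t$, and that age is charged through a concave, strictly increasing, unbounded penalty $f$. We prove that every consistent algorithm has regret at least

$$\Big(\theta\sum_{n\ne n^*}\Delta_n\big(1/d_n-\beta_n\big)^+-o(1)\Big)\,\kappa f\Big(\frac{\ln T}{\kappa}\Big).$$

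Here $\Delta_n$ and $d_n$ are the gap and the Kullback–Leibler divergence between channels $n$ and $n^*$, and $\theta,\kappa$ come from an explicit $M\times M$ matrix. We attain this bound with a channel policy that reads timestamps, combined, as in the earlier work, with the optimal source policy. In this setting, $(1+o(1))\ln T/d_n$ dummy packets on each suboptimal channel suffice for bounded regret, and no smaller coefficient does. With no dummy packets, the optimal regret is $\Theta(f(\ln T))$, and it is bounded if the penalty is bounded.

## I. Introduction

Age-of-Information (AoI) is the age of the newest update that a destination holds from a source. We study the Aging Bandit problem of Atay, Kadota and Modiano [1], in which $M$ sources generate packets at random and share $N$ unreliable channels. In each slot, a source policy chooses who transmits and a channel policy chooses the channel. The reliabilities must be learned, and performance is measured by the regret relative to a genie that knows them.

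The authors in [1] showed that, given the optimal source policy, standard bandit algorithms have AoI regret $\Theta(\log T)$. They also showed that sending a dummy packet in every empty slot reduces the regret to $O(1)$. Dummy packets add no age, but they use energy and cause interference, and that algorithm sends them in a constant fraction of the slots forever. We ask how many are needed, and what regret is possible with fewer.

A learner that is short of dummy packets must explore with data packets. Random arrivals occasionally produce a packet that is nearly worthless: it is old, and only one slot fresher than what the destination already holds. By time $t$, such packets have appeared with ages up to about $\ln t/\kappa$. We show that they are the cheapest substitutes for dummy packets, and we compute their cost exactly.

AoI regret was introduced in [2] for one source that always has a fresh packet. That paper proved logarithmic bounds and proposed exploring when the age is low. Exploration in idle slots comes from work on queue-length regret [3]. The authors in [4] extended the comparison in [1] between AoI regret and suboptimal channel choices to networks with side information. The authors in [5] obtained bounded regret for a single-source AoI–energy tradeoff. Nonlinear age penalties are surveyed in [6].

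In the bandit literature, the authors in [7] considered exploration costs that vary with an external load. They obtained logarithmic regret with a reduced coefficient, and bounded regret when the cost is sometimes zero. Free observations were studied in [8], [9], and the idea of subtracting them from the Lai–Robbins sample requirement [10] appears there. Our problem has two further difficulties. The cost of exploration is determined by a scheduling problem whose solution is not known [1], [11]. The cost is also under the learner's influence, since a learner can age a packet by sending it on a bad channel.

Our main contributions, under the assumptions of Sec. II, are the following.

- We prove a regret lower bound for all consistent algorithms, all logarithmic probing budgets and all unbounded concave penalties (Theorem 4). Its constant is explicit for every $M$, even though the optimal source policy is not. The choice $f(h)=h$ is the AoI objective of [1].
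- We construct a channel policy that attains the bound when it sees timestamps and is combined with the optimal source policy (Theorem 9). With no dummy packets, the optimal regret has order $\ln T$ for $f(h)=h$, order $\sqrt{\ln T}$ for $f(h)=\sqrt h$, and order $\ln\ln T$ for $f(h)=\ln(1+h)$. It is $O(1)$ for bounded $f$.

To our knowledge, neither a sharp constant nor these intermediate rates were known for this model.

Sec. II gives the model, Sec. III the lower bound and Sec. IV the algorithm. Sec. V evaluates an example and Sec. VI concludes. All deferred proofs are in the appendices.

## II. System Model

There are $M\ge1$ sources, $N\ge2$ channels and slots $t=1,\dots,T$. At the start of a slot, each source generates a packet with probability $\lambda\in(0,1)$. The new packet replaces any packet in that source's queue and may be sent immediately. The system is *empty* if all queues are empty after the arrivals.

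Channel $n$ is ON with probability $\mu_n\in(0,1)$. All arrivals and channel states are independent. At most one packet is sent per slot, on one channel. It is delivered if that channel is ON, and the learner observes only this outcome. The best channel $n^*$ is unique and has reliability $\mu^*$. We write

$$\Delta_n=\mu^*-\mu_n,\qquad \Delta_{\min}=\min_{n\neq n^*}\Delta_n,\qquad d_n=d(\mu_n,\mu^*),$$

where $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $t$, $T$ or the state.

### A. Age of Information

Let $h_m(t)$ be the age of the newest packet of source $m$ delivered before slot $t$. Let $z_m(t)$ be the age of its newest generated packet, after the arrivals of slot $t$. Each source starts with a delivered packet generated at time $0$. Queue $m$ is nonempty exactly when $h_m>z_m$. The *state* is $s=(h_m,z_m)_{m=1}^M$.

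The objective is $\mathrm E\sum_{t\le T}\sum_m f(h_m(t))$. Throughout, $f:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing, with $f(0)=0$. Its increment

$$\varphi(x)=f(x+2)-f(x+1)$$

is positive and nonincreasing. Concavity gives $f(x)\le f(rx)\le rf(x)$ for $r\ge1$, and $f(x+y)\le f(x)+f(y)$. Substituting $x=\ln t/a$ and telescoping, we obtain, for fixed $a>0$ and $b\ge0$,

$$\int_1^T\varphi\Big(b+\frac{\ln t}{a}\Big)\frac{dt}{t}=a f\Big(\frac{\ln T}{a}\Big)+O(1).\tag{1}$$

### B. Learning Algorithm

If the system is nonempty, the *source policy* selects a nonempty source $m(t)$, and the *channel policy* selects a channel $n(t)$ for its packet. Thus policies are work-conserving, as in [1]. If the system is empty, the channel policy either sends a dummy packet on one channel or stays silent. Both policies may be randomized and may use the whole observed history, including the current state.

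The *regret* $R(T)$ is the objective value of the algorithm minus that of an optimal genie that knows $\vec\mu$ and $T$.

Let $K(t)$ be the number of data transmissions on suboptimal channels up to slot $t$. Let $D_n(t)$ be the number of dummy packets sent on channel $n$ up to slot $t$. The optimal source policy depends on the horizon, so we allow algorithms to depend on $T$ and write $\bar{\mathrm E}X(t)=\sup_{T\ge t}\mathrm EX(t)$. For an algorithm that does not use $T$, this is the ordinary expectation.

**Definition 1 (Consistency and probing rate).** An algorithm is *consistent* if $\bar{\mathrm E}K(t)=O(t^\alpha)$ for every $\alpha>0$ and every $\vec\mu$ as above. Its *probing rate* on channel $n$, at a given $\vec\mu$, is $\limsup_{t\to\infty}\bar{\mathrm E}D_n(t)/\ln t$.

In this definition the algorithm is held fixed while $\vec\mu$ varies. A source policy tuned to one vector $\vec\mu$ is allowed, but it is not retuned for the others. The channel policy must therefore learn from the channels, and cannot rely on reading $\mu^*$ off the decisions of the source policy. UCB and Thompson Sampling, run on the nonempty slots, are consistent with any source policy.

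## III. Regret Analysis

We first express the regret through the value of a delivery. Let $U_t(s)$ be the genie's optimal expected penalty over slots $t+1,\dots,T$, given state $s$ in slot $t$ and no delivery in that slot. Here the genie may also idle. Let $s^m$ be the state $s$ with $h_m$ replaced by $z_m$. The *value* and the *gain* of source $m$ are

$$W_t(s,m)=U_t(s)-U_t(s^m),\qquad G_m=f(h_m+1)-f(z_m+1).$$

A system started from $s^m$ can copy the decisions of one started from $s$, and its ages are then never larger. Hence $W_t\ge0$. The genie therefore uses channel $n^*$ and a nonempty source of largest value. We call this choice of source the *optimal source policy*.

Let $W(t)=W_t(s(t),m(t))$ and $\Delta(t)=\Delta_{n(t)}$ in nonempty slots, and let both be zero in empty slots. The genie's cost from slot $t$ onward is $\sum_mf(h_m)+U_t(s)-\mu^*\max_mW_t(s,m)$. Telescoping this quantity along the trajectory of any algorithm gives

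$$R(T)=\sum_{t=1}^T\mathrm E\Big[\mu^*\big(\max_mW_t(s(t),m)-W(t)\big)+\Delta(t)W(t)\Big]\ \ge\ \sum_{t=1}^T\mathrm E[\Delta(t)W(t)].\tag{2}$$

Equality holds under the optimal source policy. We do not need the assumption of [1] that one source policy is optimal for every channel policy.

We next define the two constants. Tag one source. Let the other $M-1$ queues start empty and be served over channel $n^*$ without idling. Let $\sigma$ be the first slot $i\ge1$ in which that channel is ON and at least one of the following holds:

- the other queues are empty after the arrivals of slot $i$;
- the tagged source has generated a packet in slots $1,\dots,i$.

The number of nonempty untagged queues is a Markov chain whose law does not depend on the order of service. Let $B(x,y)=\mathrm P(x+\mathrm{Bin}(M-1-x,\lambda)=y)$, and define

$$A(x,y)=(1-\lambda)\big[(1-\mu^*)B(x,y)+\mu^*B(x,y+1)\big],\qquad 0\le x,y\le M-1.$$

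This is the probability that the count moves from $x$ to $y$ in one slot, with no tagged arrival and without an ON channel finding the other queues empty. With $\rho$ denoting the spectral radius, set

$$\kappa=-\ln\rho(A),\qquad \theta=\mathrm E\sigma=\Big(1+\frac{\lambda(1-\mu^*)}{\mu^*}\Big)\,e_0^{\mathsf T}(\mathrm{Id}-A)^{-1}\mathbf 1.\tag{3}$$

To verify the formula, let $\zeta$ be the first slot with a tagged arrival, or with an ON channel and empty other queues. Then $\mathrm E\zeta=e_0^{\mathsf T}(\mathrm{Id}-A)^{-1}\mathbf 1$. We have $\sigma=\zeta$ unless slot $\zeta$ has a tagged arrival and is OFF. That event has probability $\lambda(1-\mu^*)\mathrm E\zeta$, and the further wait has mean $1/\mu^*$.

The matrix $A$ is irreducible, has positive diagonal, and has row sums at most $1-\lambda$. Hence $0<\kappa<\infty$, and the Perron–Frobenius theorem gives

$$A^i(0,0)\ge ce^{-\kappa i},\qquad \max_x\sum_yA^i(x,y)\le Ce^{-\kappa i}.\tag{4}$$

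**Definition 2 (Stale state).** A state, or a slot with that state, is *$k$-stale* if exactly one source $m$ is nonempty, this source has $z_m\ge k$ and $h_m=z_m+1$, and every other source has AoI at most $M$.

**Proposition 3 (Value of a delivery).** *Let $t<T$, let source $m$ be nonempty in state $s$, and let $Z$ be the largest age of a queued packet in $s$.*

*(a) There is a constant $C_0$ such that $\varphi(z_m)\le G_m\le W_t(s,m)\le C_0G_m$.*

*(b) $W_t(s,m)\ge\sum_{i=1}^{T-t}\mathrm P(\sigma\ge i)\,\varphi(Z+i)$.*

*(c) If $f$ is unbounded, then for every $\epsilon>0$ there is $k_0$, independent of $t$ and $T$, such that $W_t(s,m)\le(\theta+\epsilon)\varphi(k)$ whenever $s$ is $k$-stale and $k\ge k_0$.*

The proof is in Appendix A. For $f(h)=h$ and far from the horizon, parts (b) and (c) say that every delivery is worth essentially at least $\theta$, and that stale states approach this value.

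For $\beta\in[0,\infty]^N$, define

$$\Lambda(\beta)=\sum_{n\ne n^*}\Delta_n\Big(\frac1{d_n}-\beta_n\Big)^+,\qquad F(T)=\kappa f\Big(\frac{\ln T}{\kappa}\Big).$$

By concavity, $F(T)=\Theta(f(\ln T))$. For $f(h)=h$ we have $F(T)=\ln T$.

**Theorem 4 (Lower Bound).** *Let $f$ be unbounded. Consider any consistent algorithm, with any source policy, whose probing rates at $\vec\mu$ are at most $\beta_1,\dots,\beta_N$. Its regret at $\vec\mu$ satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{F(T)}\ge\theta\Lambda(\beta).$$

*Proof.* We may assume $\Lambda(\beta)>0$. Fix $0<\epsilon<\min\{1,\Lambda(\beta)\}$. The first lemma shows that exploration with data packets cannot be postponed.

**Lemma 5.** *For all $t\le T$, we have $\sum_{r\le t}\mathrm E\Delta(r)\ge(\Lambda(\beta)-\epsilon)\ln t-C$.*

Its proof, in Appendix B, is the Lai–Robbins change of measure. The second lemma shows that packets much older than $\ln t/\kappa$ do not help, even if the learner creates them deliberately. Let $Z(t)$ be the largest age of a queued packet in slot $t$, or zero if there is none.

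**Lemma 6.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing, and let $u(t)=\psi((1+2\epsilon)\ln t/\kappa)$. For every algorithm and every $T'\le T$,*

$$\sum_{t\le T'}\mathrm E[\Delta(t)\psi(Z(t))]\ge(1-\epsilon)\sum_{t\le T'}u(t)\,\mathrm E\Delta(t)-C.$$

Its proof is in Appendix C.

Choose $H\geq1$ with $\sum_{i\le H}\mathrm P(\sigma\ge i)\ge(1-\epsilon)\theta$. Put $\psi(x)=\varphi(x+H)$ and $T'=T-H$. By Proposition 3(b), $W(t)\ge(1-\epsilon)\theta\psi(Z(t))$ in every nonempty slot $t\le T'$. Then (2) and Lemma 6 give

$$R(T)\ge(1-\epsilon)^2\theta\sum_{t\le T'}u(t)\,\mathrm E\Delta(t)-C.$$

Since $u$ is nonincreasing, summation by parts and Lemma 5 give

$$\sum_{t\le T'}u(t)\,\mathrm E\Delta(t)\ge(\Lambda(\beta)-\epsilon)\sum_{t=2}^{T'}u(t)\ln\frac t{t-1}-C\ge(\Lambda(\beta)-\epsilon)\int_1^Tu(t)\frac{dt}t-C.$$

By (1) with $a=\kappa/(1+2\epsilon)$, the integral is at least $F(T)/(1+2\epsilon)-C$. Divide by $F(T)$, which tends to infinity, and let $\epsilon\to0$. ∎

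**Corollary 7.** *If $f$ is unbounded, a consistent algorithm with bounded regret at $\vec\mu$ has probing rate at least $1/d_n$ on every suboptimal channel $n$.*

**Remark 8 (Emptiness alone is not enough).** The queue-dependent channel policies of [1] see only whether the current slot is empty. Suppose that $n(t)$ is determined by this bit, the earlier slots and private randomness. Given this information in a nonempty slot, all sources have just generated a packet with probability at least $\lambda^M$. In that case $W(t)\ge\varphi(0)$ for $t<T$. For a consistent algorithm of this kind with probing rates at most $\beta$, (2) and Lemma 5 give

$$R(T)\ge\big(\lambda^M\varphi(0)\Lambda(\beta)-o(1)\big)\ln T$$

for every $f$, bounded or not. When $\Lambda(\beta)>0$, sublogarithmic regret therefore needs more information about the current queues.

## IV. Asymptotically Optimal Learning Algorithm

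Our channel policy sends data on an *incumbent* channel $I$ and *tests* the other channels against it. It spends dummy packets first. If more tests are needed, it waits for stale slots, lowering the required age step by step. This descending threshold finds nearly the oldest packets available without knowing $\kappa$. The policy does not use $f$, $\lambda$, $\vec\mu$ or $T$.

Epoch $j$ consists of slots $2^j,\dots,2^{j+1}-1$, and $L_j=j\ln2$. Each channel has a list of test outcomes, which is kept across epochs. Let $\bar X_{n,k}$ be the mean of the first $k$ entries of list $n$. Given the current epoch's estimate $\hat\mu$ of $\mu_I$, a channel $n\ne I$ is *rejected* if some $k$, at most the length of its list, satisfies

$$\bar X_{n,k}<\hat\mu\quad\text{and}\quad k\,d(\bar X_{n,k},\hat\mu)\ge L_j.$$

This is the comparison used by DMED and KL-UCB [12], [13]. A channel $n\ne I$ is *open* if it is not rejected and its list has fewer than $j^2$ entries.

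> **Algorithm 1: Channel policy with budgets $\beta\in[0,\infty]^N$**
>
> Start with $I=1$. Unless instructed below, send data on $I$ and stay silent in empty slots.
>
> In each epoch $j\ge5$, form $j^2+2$ consecutive windows of $\lfloor 2^j/(j^2+2)\rfloor$ slots, and proceed as follows.
>
> 1. *Estimation window.* Let $\hat\mu$ be the success frequency of the first $j^2$ data transmissions. If there are fewer, skip the remaining steps.
> 2. *Dummy window.* In each empty slot, test with a dummy packet an open channel $n$ that has so far carried fewer than $\lfloor\beta_nL_j\rfloor$ dummy packets, if there is one.
> 3. *Stale windows $k=j^2-1,\dots,1$, in this order.* In each $k$-stale slot of window $k$, test an open channel with the data packet, if there is one.
> 4. *Final window.* In each nonempty slot, test an open channel with the data packet, if there is one.
> 5. *End of the epoch.* If no channel is open, give $I$ the score $\hat\mu$, and give each unrejected $n\neq I$ the score $\bar X_{n,j^2}$. A channel of highest score becomes the incumbent.

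**Theorem 9.** *With any source policy, Algorithm 1 is consistent, and $D_n(t)\le\beta_n\ln t$ on every sample path for each finite $\beta_n$. Moreover,*

$$\bar{\mathrm E}D_n(t)\le\frac{1+o(1)}{d_n}\ln t\quad(n\ne n^*),\qquad \bar{\mathrm E}D_{n^*}(t)=O(1).\tag{5}$$

*With the optimal source policy, the following also hold.*

*(a) If $f$ is unbounded, then $\lim_{T\to\infty}R(T)/F(T)=\theta\Lambda(\beta)$.*

*(b) If $f$ is bounded, or if $\beta_n>1/d_n$ for all $n\ne n^*$, then $R(T)=O(1)$.*

*Proof.* Fix $0<\delta<\Delta_{\min}/2$ and $0<\epsilon<1$. We extend the source policy beyond slot $T$ arbitrarily, so that every epoch is complete. Call epoch $j$ *regular* if its incumbent is $n^*$, step 1 returns $\hat\mu\ge\mu^*-\delta$, and the dummy window contains at least $Nj^2$ empty slots.

**Lemma 10.** *Uniformly over source policies, epoch $j$ is irregular with probability at most $C2^{-(1+c)j}$.*

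The proof is in Appendix D. In a regular epoch, suboptimal channels carry data only in tests. There are at most $N(\log_2t)^2$ tests by slot $t$. The expected total length of the irregular epochs is finite by Lemma 10. Hence $\bar{\mathrm E}K(t)=O(\ln^2t)$, which proves consistency. The bound $D_n(t)\le\beta_n\ln t$ holds by construction.

We next count the tests. For $n\ne n^*$, let $d_n^\delta=d(\mu_n+\delta,\mu^*-\delta)$ and $\gamma_n=(1/d_n^\delta-\beta_n)^+$.

**Lemma 11.** *For each $n\ne n^*$ there is a random variable $S_n\ge0$, with $\mathrm ES_n\le C$, that has the following properties. After any test of $n$ in a regular epoch $j$, list $n$ has at most $S_n+1+L_j/d_n^\delta$ entries. If that test used a data packet, at most $S_n+2+\gamma_nL_j$ of the entries came from data packets.*

The proof is in Appendix E. Irregular epochs contribute at most $\sum_jNj^2C2^{-(1+c)j}<\infty$ tests in expectation, and $n^*$ is tested only in irregular epochs. Since $\delta$ is arbitrarily small, Lemma 11 gives (5).

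From now on the source policy is optimal. The last lemma shows that this policy produces enough stale slots. Define

$$\kappa'=\begin{cases}\kappa+\epsilon&\text{if }\varphi(x)\to0\text{ as }x\to\infty,\\ -\ln\big((1-\mu^*)(1-\lambda)^M\big)&\text{otherwise.}\end{cases}$$

**Lemma 12.** *There is an integer $C_1$ such that the following holds for all large $k$ and all $t$ with $t+k+C_1<T$. Suppose that data after slot $t$ are sent on $n^*$. Given any history through slot $t$, one of the next $k+C_1$ slots is $k$-stale with probability at least $ce^{-\kappa'k}$.*

The proof is in Appendix F.

Put $a=\kappa'/(1-\epsilon)$ and $k_j=\lfloor L_j/a\rfloor$. For large $j$, epoch $j$ has a stale window with index $k_j$. Call the epoch *short* if its incumbent is $n^*$, and this window ends before $T$ and contains fewer than $Nj^2$ slots that are $k_j$-stale.

The window contains at least $c2^j/j^3$ disjoint blocks of $k_j+C_1$ slots. Within a block, data go on the incumbent until the first $k_j$-stale slot. If $I=n^*$ and the window ends before $T$, Lemma 12 shows that each block contains such a slot with conditional probability at least $c2^{-(1-\epsilon)j}$. Comparing with a binomial variable and applying the Chernoff bound, a large epoch is short with probability at most $\exp(-c2^{\epsilon j}/j^3)$.

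Let $\mathcal B_j$ be the event that epoch $j$ is irregular or short. Then $\mathrm P(\mathcal B_j)\le C2^{-(1+c)j}$. We claim that these epochs contribute $O(1)$ to (2).

In any $M$ consecutive slots, with conditional probability bounded away from zero, every source generates a packet in the first slot, no other packet arrives, and all $M$ transmissions succeed. Hence $\max_mh_m(t)$ has an exponential tail, uniformly in $t$ and $T$. By Proposition 3(a), $W(t)\le C_0\varphi(0)\max_mh_m(t)$. Hölder's inequality then gives $\mathrm E[W(t)\mathbb 1_{\mathcal B_j}]\le C_q\mathrm P(\mathcal B_j)^q$ for every $q\in(0,1)$. For $q$ close to $1$, the sum $\sum_j2^j\mathrm P(\mathcal B_j)^q$ is bounded. This proves the claim.

Now let $j$ be large and suppose that $\mathcal B_j$ does not occur. An epoch has fewer than $Nj^2$ tests. So either no channel is open after window $k_j$, or all later windows lie beyond $T$. In both cases, every data packet sent on a suboptimal channel in this epoch, up to slot $T$, is a test in a $k_j$-stale slot. By Proposition 3, its value is at most $\theta'\varphi(k_j)$. Here $\theta'=\theta+\epsilon$ if $f$ is unbounded, and $\theta'=C_0$ otherwise.

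Let $Y_{n,j}$ be the number of data tests of channel $n$ in epoch $j$ if that epoch is regular, and zero otherwise. Lemma 11 gives $\sum_{i\le j}Y_{n,i}\le S_n+2+\gamma_nL_j$ for every $j$. Let $J=\lfloor\log_2T\rfloor$. Since $\varphi(k_j)$ is nonincreasing, summation by parts gives

$$\sum_{j\le J}Y_{n,j}\varphi(k_j)\le\varphi(0)(S_n+2)+\gamma_n\ln2\sum_{j=1}^J\varphi(k_j).$$

Comparing the last sum with the integral in (1), and using equality in (2), we obtain

$$R(T)\le\theta'\Big(\sum_{n\ne n^*}\Delta_n\gamma_n\Big)\,af\Big(\frac{\ln T}{a}\Big)+C.\tag{6}$$

If $f$ is bounded, the right side of (6) is bounded. If $\beta_n>1/d_n$ for all $n\ne n^*$, then every $\gamma_n$ is zero for small $\delta$. This proves (b).

For (a), consider the two cases in the definition of $\kappa'$. If $\varphi\to0$, then $af(\ln T/a)\le(a/\kappa)F(T)$, and $a\to\kappa$ as $\epsilon\to0$. Otherwise $f(x)/x$ has a positive limit, so $af(\ln T/a)\sim F(T)$ for every $a$. Letting $\delta,\epsilon\to0$ in (6) gives $\limsup R(T)/F(T)\le\theta\Lambda(\beta)$. Theorem 4 gives the matching lower bound. ∎

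Taking every $\beta_n=\infty$ requires no knowledge of the gaps. By (5) and part (b), the regret is then bounded in every configuration, and the number of dummy packets meets the bound of Corollary 7.

## V. Numerical Example

We evaluate the formulas for $M=2$, $\lambda=1/2$ and $\vec\mu=(1/4,\,1/2)$. Here

$$A=\begin{pmatrix}1/4&1/8\\1/4&1/4\end{pmatrix},\qquad \kappa=\ln\frac8{2+\sqrt2}\approx0.851,\qquad\theta=\frac{42}{17},\qquad\frac1{d_1}\approx7.64.$$

For $f(h)=h$, the optimal coefficient of $\ln T$ under budget $\beta_1$ is $\frac{21}{34}(1/d_1-\beta_1)^+$. Bounded regret takes about $7.64\ln T$ dummy packets. With no dummy packets, Theorems 4 and 9 give the following leading terms.

| Penalty $f(h)$ | Optimal regret |
|---|---|
| $h$ | $4.72\,\ln T$ |
| $\sqrt h$ | $4.36\,\sqrt{\ln T}$ |
| $\ln(1+h)$ | $4.02\,\ln\ln T$ |
| $1-e^{-h}$ | $O(1)$ |

These are asymptotic values computed from (3). Stale slots are rare, especially for large $M$, and we make no claim about short horizons.

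## VI. Conclusion

We determined the first-order tradeoff between dummy packets and regret for consistent algorithms in the Aging Bandit problem with concave penalties. Given timestamps and the optimal source policy, the $\Theta(T)$ dummy packets of [1] can be reduced to $(1+o(1))\sum_{n\neq n^*}\ln T/d_n$ while the regret stays bounded. For unbounded penalties this coefficient cannot be lowered, and smaller budgets lead to regret $(\theta\Lambda(\beta)+o(1))F(T)$. Two cases remain open: convex penalties, and unequal arrival rates, for which the number of nonempty queues is no longer a policy-independent Markov chain.

## Appendix A: Proof of Proposition 3

As in [1], we compare coupled systems in which one imitates the other. System I starts from $s$ and system II starts from $s^m$. They have the same arrivals and channel states, and both use $n^*$. One system follows the genie. The other follows a causal rule, so its expected cost is at least its optimal cost. This remains true if the rule is told past channel states, because they are independent of the future.

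**Part (a).** The inequality $G_m\ge\varphi(z_m)$ follows from $h_m\ge z_m+1$. Let I follow the genie and let II copy it. The ages in II are never larger, and the penalties in slot $t+1$ differ by $G_m$. Hence $W_t(s,m)\ge G_m$.

For the upper bound, let II follow the genie. Let I copy II, except that I serves $m$ when II is empty. Let $t+\sigma'$ be the first slot in which I delivers a packet of source $m$. The two systems agree after that slot. In slot $t+i$ with $i\le\sigma'$, their penalties differ by $f(h_m+i)-f(z_m+i)\le G_m$. Therefore

$$W_t(s,m)\le G_m\sum_{i=1}^{T-t}\mathrm P(\sigma'\ge i).\tag{7}$$

System I is work-conserving, so any $M$ consecutive ON slots without arrivals empty it. Hence $\mathrm P(\sigma'\ge i)\le Ce^{-ci}$, which proves (a).

**Part (b).** Let I follow the genie. We control II so as to keep the following invariant: one *tagged* source $v$ is nonempty in I and empty in II, and all other sources agree in the two systems. Initially $v=m$. Until the currently tagged source has an arrival, II acts as follows.

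- If I serves a source other than $v$, then II serves the same source.
- If I serves $v$ and II is nonempty, then II serves any nonempty source $v'$. If the channel is ON, the systems now agree at $v$, and $v'$ is nonempty only in I. The tag moves to $v'$.
- If II is empty, then I serves $v$. If the channel is ON, the systems merge.

After a merge or a tagged arrival, II copies I. The ages in II are never larger than those in I. After a tagged arrival, the two systems have different AoI at the tagged source at least through the first ON slot, counting the slot of the arrival.

The tag is determined before the arrivals of each slot. While the invariant holds, each ON slot removes one packet from II if it has one. Thus the number of nonempty queues in II and the tagged arrivals evolve exactly as in the definition of $\sigma$, although the initial count may be positive. Let $\tilde\sigma$ be the corresponding time. Since $B(x,\cdot)$ is stochastically increasing in $x$, we have $\mathrm P(\tilde\sigma\ge i)\ge\mathrm P(\sigma\ge i)$.

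Let $i\le\tilde\sigma$. At the start of slot $t+i$, the AoI of the tagged source is at least one larger in I than in II. In II it is at most $Z+i$, because the last packet delivered from that source was either queued in $s$ or generated later. The penalties in this slot therefore differ by at least $f(Z+i+1)-f(Z+i)\ge\varphi(Z+i)$. Summing over $i$ proves (b).

**Part (c).** We use the coupling behind (7), in which now $G_m=\varphi(z_m)\le\varphi(k)$. Fix $H$, and consider a slot $t+i<T$ with $i\le\min\{H,\sigma'\}$.

In II, each source other than $m$ has gain at most $f(M+H+1)$. If $m$ has had an arrival after slot $t$, its gain in II is at least $f(k)-f(H)$. For large $k$, this exceeds $C_0f(M+H+1)$. By part (a), the genie then serves $m$ in every such slot from that arrival onward.

The other queues start empty, and before that arrival I serves $m$ exactly when they are all empty. Hence $\mathrm P(\sigma'\ge i)=\mathrm P(\sigma\ge i)$ for $i\le\min\{H,T-t\}$. By (7),

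$$W_t(s,m)\le\varphi(k)\Big(\theta+\sum_{i>H}Ce^{-ci}\Big).$$

Choose $H$ so that the last sum is at most $\epsilon$, and then choose $k_0$. ∎

## Appendix B: Proof of Lemma 5

We use the form of the argument given in [14]. Fix $n\ne n^*$, and let $\mathrm P'$ be the law obtained by changing $\mu_n$ to some $\mu'\in(\mu^*,1)$. Let $N_n(t)$ count all transmissions on $n$ by slot $t$. Let $\mathcal A$ be the event that fewer than $\lambda t/4$ of them carry data.

The arrival law and the decision rules are the same under $\mathrm P$ and $\mathrm P'$. The chain rule and the data-processing inequality therefore give

$$\mathrm EN_n(t)\,d(\mu_n,\mu')\ge d(\mathrm P(\mathcal A),\mathrm P'(\mathcal A))\ge\mathrm P(\mathcal A)\ln\frac1{\mathrm P'(\mathcal A)}-\ln2.$$

Consistency and Markov's inequality give $\mathrm P(\mathcal A)\to1$. At least $\lambda t/2$ of the first $t$ slots are nonempty, except with probability $e^{-ct}$. Under $\mathrm P'$, channel $n$ is the best, so $\mathcal A$ then forces $K(t)\ge\lambda t/4$. Hence $\mathrm P'(\mathcal A)=O(t^{\alpha-1})$ for every $\alpha>0$. These estimates are uniform over $T\ge t$.

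Letting $\alpha\to0$ and $\mu'\downarrow\mu^*$ gives $\mathrm EN_n(t)\ge(1/d_n-o(1))\ln t$. After subtracting the dummy packets, the expected number of data transmissions on $n$ is at least $((1/d_n-\beta_n)^+-o(1))\ln t$. Multiply by $\Delta_n$ and sum over $n$. The constant $C$ covers small $t$. ∎

## Appendix C: Proof of Lemma 6

Let $\ell(g)=(1+2\epsilon)\ln g/\kappa$ and $i_g=\lfloor(1+\epsilon)\ln g/\kappa\rfloor$. A packet generated in slot $g$ is *overdue* in slot $t$ if it is still queued and $t-g>\ell(g)$. In a slot with no overdue packet, $Z(t)\le\ell(t)$, so $u(t)\le\psi(Z(t))$.

Let $O_{m,g}$ be the number of slots up to $T'$ in which a packet generated by source $m$ in slot $g$ is overdue. Every such slot comes after $g+i_g$. Since $\Delta(t)\le1$,

$$\sum_{t\le T'}u(t)\mathrm E\Delta(t)\le\sum_{t\le T'}\mathrm E[\Delta(t)\psi(Z(t))]+\sum_m\sum_{g:\,g+i_g\le T'}u(g+i_g)\,\mathrm EO_{m,g}.\tag{8}$$

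Let $\mathcal H_{m,g}$ be the event that this packet exists and is queued in slot $g+i_g$. To remain queued for $i$ more slots, it must see no arrival at its source in those slots. Hence

$$\mathrm EO_{m,g}\le\mathrm P(\mathcal H_{m,g})\sum_{i>\ell(g)-i_g}(1-\lambda)^i\le Cg^{-c}\,\mathrm P(\mathcal H_{m,g}).$$

We split $\mathcal H_{m,g}$ into two cases.

In the first case, channel $n^*$ is used in all of the slots $g,\dots,g+i_g-1$. In each of these slots after the first, source $m$ has no arrival, and an ON channel delivers a packet of another source. Whatever the source policy, the conditional probability that this happens while the number of other nonempty queues moves from $x$ to $y$ is at most $A(x,y)$. By (4), this case has probability at most $Ce^{-\kappa i_g}\le Cg^{-1-\epsilon}$.

In the second case, a data packet is sent on a suboptimal channel in one of these slots. Combining the cases,

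$$\mathrm P(\mathcal H_{m,g})\le Cg^{-1-\epsilon}+\frac1{\Delta_{\min}}\sum_{r=g}^{g+i_g-1}\mathrm E\Delta(r).$$

For $r$ in this range, $u(g+i_g)\le u(r)$. The last term of (8) is therefore at most

$$C+C\sum_{r\le T'}u(r)\,\mathrm E\Delta(r)\sum_{g:\,g\le r<g+i_g}g^{-c}.$$

The inner sum has at most $i_r=O(\ln r)$ terms, each with $g>r-i_r$. It tends to zero as $r\to\infty$. The last term of (8) is thus at most $C+\epsilon\sum_{r\le T'}u(r)\mathrm E\Delta(r)$. Rearranging (8) proves the lemma. ∎

## Appendix D: Proof of Lemma 10

The current channel states are independent of the current decisions, so the test outcomes of channel $n$ are i.i.d. Bernoulli$(\mu_n)$. We extend each list to an infinite i.i.d. sequence. We do the same for each epoch's estimation samples, conditionally on its incumbent.

Put $y=\mu^*-\Delta_{\min}/2$. Let $\mathcal G_j$ be the event that the following hold in epoch $j$.

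1. The estimation window has at least $j^2$ nonempty slots, the dummy window has at least $Nj^2$ empty slots, and the final window has at least $Nj^2$ nonempty slots.
2. $|\hat\mu-\mu_I|\le\delta$, and $|\bar X_{n,j^2}-\mu_n|\le\delta$ for every $n$.
3. No $k\le j^2$ satisfies both $\bar X_{n^*,k}<y$ and $k\,d(\bar X_{n^*,k},y)\ge L_j$.

Given the past, a slot is nonempty with probability at least $\lambda$. A block of $M+1$ slots contains an empty slot with conditional probability at least $(1-\lambda)^{M(M+1)}(\min_n\mu_n)^M$. For large $j$, the Chernoff bound shows that condition 1 fails with probability at most $C\exp(-c2^j/j^2)$. By Hoeffding's inequality, condition 2 fails with probability at most $C\exp(-2\delta^2j^2)$.

For condition 3, note that for $x<y$,

$$d(x,\mu^*)-d(x,y)-d(y,\mu^*)=(y-x)\ln\frac{\mu^*(1-y)}{y(1-\mu^*)}\ge0,$$

and $d(x,y)\le d(0,y)$. Thus $d(x,\mu^*)\ge(1+c')d(x,y)$, where $c'=d(y,\mu^*)/d(0,y)>0$. Applying the Chernoff bound for each $k$, condition 3 fails with probability at most $j^22^{-(1+c')j}$. Altogether, $\mathrm P(\mathcal G_j^c)\le C2^{-(1+c)j}$.

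On $\mathcal G_j$, the final window leaves no channel open. If $I\ne n^*$, then $\hat\mu\le y$. Since $d(x,\hat\mu)\le d(x,y)$ for $x<\hat\mu\le y$, condition 3 shows that $n^*$ is not rejected. So $n^*$ receives a score whether or not it is the incumbent, and by condition 2 its score is strictly the highest.

The next incumbent is therefore $n^*$. It follows that epoch $j$ is regular on $\mathcal G_{j-1}\cap\mathcal G_j$, which proves the lemma. ∎

## Appendix E: Proof of Lemma 11

Let $S_n$ be the largest $k$ with $\bar X_{n,k}>\mu_n+\delta$, or zero if there is none. Hoeffding's inequality gives $\mathrm ES_n\le\sum_kke^{-2\delta^2k}<\infty$.

In a regular epoch, $\hat\mu\ge\mu^*-\delta$. Channel $n$ is therefore rejected if the length $k$ of its list satisfies $k>S_n$ and $k\ge L_j/d_n^\delta$. Only open channels are tested, so the first assertion follows.

Suppose that the test uses a data packet. A channel cannot reopen within an epoch, so $n$ was open throughout the dummy window. That window had at least $Nj^2$ empty slots and fewer than $Nj^2$ tests, so some empty slot went unused. Hence $\beta_n$ is finite and channel $n$ had already carried $\lfloor\beta_nL_j\rfloor\ge\beta_nL_j-1$ dummy packets. Subtracting these from the length of the list proves the second assertion. ∎

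## Appendix F: Proof of Lemma 12

We describe an event in three stages. The first and third stages have bounded length, and their conditional probabilities are bounded away from zero.

**Stage 1: creating the packet.** Take $M$ ON slots without arrivals, which empty the system. In the next slot, only source 1 generates a packet and the channel is ON. In the following slot, only source 1 generates a packet and the channel is OFF. Now $h_1=z_1+1$, and all other queues are empty.

**Stage 2: aging the packet.** Suppose first that $\varphi\to0$. By (4), we can choose $r\ge M$ with $A^r(0,0)\ge e^{-(\kappa+\epsilon)r}$. Choose an integer $r_0$ with $C_0\varphi(r_0)<\varphi(r)$, and take $r_0$ OFF slots without arrivals. From then on, Proposition 3(a) shows that the optimal source policy prefers any other packet of age at most $r$ to the packet of source 1.

Consider a block of $r$ slots that begins with the other queues empty. Every other packet in the block has age at most $r$, and so has priority. With probability $A^r(0,0)$, the block therefore ends with the same packet at source 1 and with the other queues empty. Take $\lceil k/r\rceil$ such blocks. The whole stage has probability at least $ce^{-(\kappa+\epsilon)k}$.

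If $\varphi$ does not tend to zero, take instead $k$ OFF slots without arrivals, which has probability $e^{-\kappa'k}$. Every source then has AoI at least $k$. Until its next delivery, any other source holding a packet of age at most $M$ has gain at least $f(k)-f(M+1)$. Since $f$ is unbounded in this case, this exceeds $C_0\varphi(0)$ for large $k$. Such packets again have priority over source 1.

**Stage 3: refreshing the other sources.** If $M\ge2$, let all the other sources generate a packet in one slot. Let that slot and the next $M-2$ slots be ON, with no other arrivals. By the priority established in Stage 2, these $M-1$ packets are delivered. Finally, for every $M\ge1$, take one slot without arrivals.

In this last slot, only source 1 is nonempty, $z_1\ge k$, $h_1=z_1+1$, and every other source has AoI $M-1$. The slot is therefore $k$-stale. The three stages take at most $k+C_1$ slots and have probability at least $ce^{-\kappa'k}$. ∎
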